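\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{The Sharp Asynchrony Threshold for Convergence of Event-triggered Analytic Neural Networks and Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how unevenly the neurons of an analytic neural network can refresh their synaptic feedbacks before convergence is lost. The triggering rule is arbitrary, provided that it has no Zeno behavior and that the energy decreases at a rate at least proportional to the squared speed. Divide time into rounds, of duration bounded below, in each of which every neuron is refreshed. Let round $r$ contain at most $m_r$ events, with $m_r$ nondecreasing. We prove that all such trajectories of all analytic networks converge if and only if $m_r=r^{o(1)}$. When the energy has {\L}ojasiewicz exponent $\theta\in(1/2,1)$, they have finite length if $\sum_r(\sum_{s\le r}1/m_s)^{-\theta/(2\theta-1)}<\infty$. For $\theta=1-1/N$ with an integer $N\ge3$, this test is exact: whenever it fails, a network of four neurons can be triggered so that it travels back and forth along an arc of equilibria from an open set of initial values. For these exponents, the critical time between compulsory refreshes is $t^{1-\theta}$. The same tests are exact for bounded runs of coordinate gradient descent with a small constant step, where the extremal cost is an explicit polynomial in four variables.
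\end{abstract}

\section{Introduction}

A recurrent network that serves as a memory or as an optimizer has to settle at a single state. For binary neurons updated one at a time, Hopfield's energy argument gives this in any update order \cite{Hop82}. For graded neurons \cite{Hop84}, a decreasing energy does not exclude an endless drift along a continuum of equilibria. Forti and Tesi \cite{FT} excluded such a drift for the system
\begin{equation}\label{cont}
\dot x=-Dx-\nabla f(y)+I,\qquad y=g(\Lambda x),
\end{equation}
where $D$ and $\Lambda$ are positive diagonal matrices, $I$ is a constant input, and the cost $f$ and the sigmoid $g$ are analytic. They used the {\L}ojasiewicz inequality \cite{Loj} to show that every trajectory has finite length.

Zheng, Yi, Lu and Chen \cite{ZYLC} brought event-triggered control \cite{Tab} to this model. In their network a neuron holds its synaptic feedback between its own events. An event occurs when an error threshold is reached or a fixed timeout expires. Their threshold enforces two inequalities for the energy $L$:
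\begin{equation}\label{two}
\dot L\le-\kappa\|\dot x\|^2,\qquad \|\nabla L\|\le C\|\dot x\|.
\end{equation}
The first says that held information does no harm. The second says that the network never falls far behind its true gradient, and it cannot be maintained if some neurons are refreshed less and less often. This raises the question studied here: \emph{if only the first inequality is kept, how rarely may a neuron be refreshed?}

The same question arises in optimization, where the discrete form of \eqref{two} underlies the convergence theory of descent methods \cite{AMA,AB}. For nonconvex block methods, convergence of the whole sequence is known for the cyclic order \cite{BST}, for orders that visit every block in every window of a fixed length \cite{CPR,XY}, and for such orders with bounded delays \cite{Dav}. Applications to Hopfield-type energies include cyclic mean-field updates \cite{BHFF} and synchronous discretizations \cite{Vil}. Unbounded delays are treated in \cite{SHY}, with conclusions about the gradients in the nonconvex case. For convex problems, Tseng and Bertsekas \cite{TB} allowed rounds of growing lengths $m_r$ under the quasi-cyclic condition $\sum_r1/m_r=\infty$. On the negative side, exact coordinate minimization can fail to converge for suitable nonanalytic costs \cite{Pow,BP}. We know of no earlier result that locates the limit of asynchrony for analytic costs.

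We locate this limit. Let $m_r$ be a nondecreasing bound for the size of round $r$, and put $H_r=\sum_{s\le r}1/m_s$. For an energy with {\L}ojasiewicz exponent $\theta>1/2$, the first inequality in \eqref{two} and the condition
\begin{equation}\label{test}
\sum_{r\ge1}H_r^{-q}<\infty,\qquad q=\frac{\theta}{2\theta-1},
\end{equation}
imply convergence. For $\theta=1-1/N$ with an integer $N\ge3$, every nondecreasing sequence that violates \eqref{test} permits nonconvergence. Hence the condition for the whole analytic class is exactly $m_r=r^{o(1)}$. In particular, bounded rounds are not needed, and the quasi-cyclic condition is not enough.

The main step is the converse, which rests on the polynomial
\begin{equation}\label{P}
P(\xi)=(\xi_1-\xi_3)(\xi_2-\xi_4)+\frac1N(\xi_1+\xi_2+\xi_3+\xi_4)^N.
\end{equation}
Its four coordinates can take turns so that each moves only while its own partial derivative is almost zero. The idea of cycling along nearly flat coordinate edges goes back to Powell's examples for exact minimization \cite{Pow}. Here the edges are traversed by ordinary small gradient steps, and the path does not close. At gradient size $\ell$, a round of $m$ steps advances by order $\ell$ along a line of critical points and spends energy of order $\ell^2/m$. This matches the estimates in the convergence proof up to constants.

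Section \ref{sec2} fixes the model. Section \ref{sec3} proves convergence, gives a Zeno-free rule that enforces dissipation, and constructs the nonconvergent networks. Section \ref{sec4} treats coordinate descent, including the exponent $1/2$. Section \ref{sec5} contains examples, one of which shows that the condition $m_r=r^{o(1)}$ is needed even for orders fixed in advance and runs that approach global minimizers. Section \ref{sec6} concludes.

\noindent{\bf Notation}: $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms, and $e_i$ is the $i$th unit vector. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For functions $P,Q$ of $\xi$, subscripts denote partial derivatives.

\section{Preliminaries and problem formulation}\label{sec2}

Let $f:\R^n\to\R$ be analytic, $d_i,\lambda_i>0$, $g(s)=1/(1+e^{-s})$ and $y_i=g(\lambda_ix_i)$. Neuron $i$ has event times $0=t_0^i<t_1^i<\cdots\to\infty$ and obeys
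\begin{equation}\label{net}
\dot x_i(t)=F_i(t):=-d_ix_i(t)-\partial_if\big(y(t_k^i)\big)+I_i,\qquad t_k^i\le t<t_{k+1}^i.
\end{equation}
This is the model of \cite{ZYLC}. The event times may depend on the state in any way. The true drift is
\[
G_i(x)=-d_ix_i-\partial_if(y)+I_i,
\]
and the equilibria are the zeros of $G$.

Since $\nabla f$ is bounded on $[0,1]^n$, a trajectory stays in a compact box determined by the network and $x(0)$. Between events, $\dot F_i=-d_iF_i$. Both $G$ and $x\mapsto\nabla f(y)$ are globally Lipschitz. So there is a constant $M$ such that, if every neuron has an event in $[s,t]$, then
\begin{equation}\label{lip}
\|F(t)-G(x(t))\|+\|G(x(t))-G(x(s))\|\le M\int_s^t\|F\|.
\end{equation}

Put $\Phi(s)=s\log s+(1-s)\log(1-s)$, so that $\Phi'=g^{-1}$. The energy
\[
L(x)=f(y)+\sum_i\frac{d_i}{\lambda_i}\Phi(y_i)-I^\top y
\]
is analytic in $x$. With $\rho_i=\lambda_ig'(\lambda_ix_i)$ we have
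\begin{equation}\label{dL}
\frac{\partial L}{\partial y_i}=-G_i,\qquad \frac{\partial L}{\partial x_i}=-\rho_iG_i,\qquad \dot L=-\sum_i\rho_iG_iF_i.
\end{equation}
Along a trajectory, the $\rho_i$ lie between two positive constants.

\begin{definition}
A trajectory is \emph{dissipative} if there is $\kappa>0$ such that $\dot L\le-\kappa\|F\|^2$ between events.
\end{definition}

\begin{definition}\label{rounds}
Let $m_r\ge1$ for $r\ge1$. A trajectory has \emph{rounds bounded by $(m_r)$} if there are times $0=\tau_0<\tau_1<\cdots$ with $\inf_r(\tau_r-\tau_{r-1})>0$ such that:
\begin{enumerate}
\item every round $[\tau_{r-1},\tau_r)$ contains an event of every neuron;
\item for all large $r$, round $r$ contains at most $m_r$ events or has duration at most $m_r$.
\end{enumerate}
We write $H_r=\sum_{s\le r}1/m_s$.
\end{definition}

\begin{definition}\label{expo}
A $C^1$ function $L$ \emph{has exponent $\theta\in[1/2,1)$} on a compact set $K$ if for each $L_*\in\R$ there are $C,\varepsilon>0$ such that
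\[
|L(x)-L_*|^\theta\le C\|\nabla L(x)\|\qquad\text{whenever }x\in K,\ |L(x)-L_*|\le\varepsilon.
\]
A trajectory has exponent $\theta$ if the energy has exponent $\theta$ on a compact set containing it.
\end{definition}

The condition is automatic when $L_*$ is not the value of a critical point in $K$. It persists when $\theta$ is increased.

\begin{lemma}\label{loj}
An analytic function has some exponent $\theta<1$ on every compact subset of its domain.
\end{lemma}
\begin{IEEEproof}
By the {\L}ojasiewicz inequality \cite{Loj}, each point $x_0$ has a neighborhood on which $|L-L(x_0)|^{\theta_0}\le C\|\nabla L\|$ for some $\theta_0\in[1/2,1)$. Cover $K$ by finitely many of these neighborhoods and take the largest exponent. On a neighborhood with $L(x_0)=L_*$ we have the required inequality. On each of the others, $\|\nabla L\|$ is bounded below where $L$ is close enough to $L_*$.
\end{IEEEproof}

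The problem is to find the sequences $(m_r)$ for which every dissipative trajectory with rounds bounded by $(m_r)$ converges.

\section{Event-triggered synaptic feedbacks and the convergence threshold}\label{sec3}

\subsection{Convergence under growing rounds}

\begin{theorem}\label{conv}
Let a dissipative trajectory of \eqref{net} have exponent $\theta$ and rounds bounded by $(m_r)$. Assume one of the following.
\begin{enumerate}
\item[(C1)] $\theta>1/2$, $(m_r)$ is nondecreasing, and \eqref{test} holds.
\item[(C2)] $\theta=1/2$, $(m_r)$ is nondecreasing, and $H_r/\log r\to\infty$.
\item[(C3)] $\theta>1/2$, and $m_1+\dots+m_r=O(r^b)$ for some $b<1/\theta$.
\end{enumerate}
Then the trajectory has finite length and converges to an equilibrium.
\end{theorem}

\begin{remark}
No initial values are excluded. Condition (C3) does not require monotonicity, so it allows occasional rounds that are much longer than the others.
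\end{remark}

We use two propositions. The energy decreases to a limit $L_\infty$. Put
\[
E_r=L(x(\tau_r))-L_\infty,\qquad \sigma_r=\int_{\tau_{r-1}}^{\tau_r}\|F\|.
\]

\begin{proposition}\label{est}
For all large $r$,
\begin{equation}\label{key}
\sigma_r^2\le Cm_r(E_{r-1}-E_r),\qquad E_r^\theta\le C(\sigma_{r-1}+\sigma_r).
\end{equation}
Moreover, $\|G(x(t))\|\le C(\sigma_{r-1}+\sigma_r)$ at some time $t$ of round $r$.
\end{proposition}
\begin{IEEEproof}
Dissipation gives $\int_{\tau_{r-1}}^{\tau_r}\|F\|^2\le(E_{r-1}-E_r)/\kappa$. If the round has duration at most $m_r$, the first inequality follows from Cauchy--Schwarz. Otherwise its events divide it into at most $m_r+1$ intervals. On each of them $F_i$ is a multiple of $e^{-d_it}$. The inequality $(1-e^{-s})^2\le1-e^{-2s}$ for $s\ge0$ then gives
\[
\Big(\int|F_i|\Big)^2\le\frac2{d_i}\int F_i^2
\]
on that interval. Cauchy--Schwarz over the intervals and the neurons gives the first inequality again.

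At some time $t$ of round $r$ we have $\|F(t)\|\le\sigma_r/(\tau_r-\tau_{r-1})\le C\sigma_r$. Every neuron has an event in $[\tau_{r-2},t]$, so \eqref{lip} gives the bound on $G(x(t))$. Finally, $E_r\le L(x(t))-L_\infty$. Definition \ref{expo} and \eqref{dL} now give the second inequality.
\end{IEEEproof}

\begin{proposition}\label{seq}
Let $E_r\ge0$ be nonincreasing, let $\sigma_r\ge0$, and suppose that \eqref{key} holds for all large $r$. Each of (C1)--(C3) implies $\sum_r\sigma_r<\infty$.
\end{proposition}
\begin{IEEEproof}
We may assume that all $E_r$ are positive, since otherwise $\sigma_r$ is eventually zero. Replace $m_r$ by $\max\{m_{r-1},m_r\}$ for $r\ge2$. This changes nothing in (C1) or (C2) and preserves (C3). Then \eqref{key} gives
\begin{equation}\label{rec}
E_r^{2\theta}\le Cm_r(E_{r-2}-E_r).
\end{equation}

Suppose that $\gamma:=2\theta-1>0$. We distinguish two cases, as in \cite{AB}. If $E_{r-2}\le2E_r$, then
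\[
E_r^{-\gamma}-E_{r-2}^{-\gamma}\ge\gamma E_{r-2}^{-2\theta}(E_{r-2}-E_r)\ge c/m_r.
\]
Otherwise the left side is at least $(2^\gamma-1)E_0^{-\gamma}\ge c/m_r$. Summation yields
\[
E_r\le CH_r^{-1/\gamma}.
\]

Under (C1) we have $H_r\to\infty$. Under (C3), Cauchy--Schwarz gives $H_r\ge cr^{2-b}\to\infty$. Thus the sets $J_j=\{r:2^j\le H_r<2^{j+1}\}$ are finite. The increments of $H_r$ are at most $1$, so for large $j$ the total decrease of $E$ over $J_j$ is at most $C2^{-j/\gamma}$. By \eqref{key},
\begin{equation}\label{block}
\sum_{r\in J_j}\sigma_r\le C\Big(2^{-j/\gamma}\sum_{r\in J_j}m_r\Big)^{1/2}.
\end{equation}

Under (C3), every $r\in J_j$ satisfies $r\le C2^{j/(2-b)}$, and so $\sum_{J_j}m_r\le C2^{jb/(2-b)}$. The condition $b<1/\theta$ is equivalent to $b/(2-b)<1/\gamma$. Hence \eqref{block} is summable in $j$.

Under (C1), monotonicity gives, for $r\in J_j$,
\[
\frac{|J_{j+1}|}{m_r}\ge\sum_{s\in J_{j+1}}\frac1{m_s}\ge2^{j+1}-1\ge2^j.
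\]
Since $(1+1/\gamma)/2=q$, the right side of \eqref{block} is at most $C2^{-jq}(|J_j|+|J_{j+1}|)$. Its sum over $j$ is at most $C\sum_rH_r^{-q}<\infty$.

Under (C2), inequality \eqref{rec} gives $E_r\le e^{-c/m_r}E_{r-2}$. Therefore $E_r^2\le E_{r-1}E_r\le Ce^{-cH_r}$. Now take $J_j=\{r:2j\le H_r<2j+2\}$. As above, $m_r\le|J_{j+1}|$ for $r\in J_j$, and
\[
\sum_{r\in J_j}\sigma_r\le Ce^{-c'j}(|J_j|+|J_{j+1}|)
\]
for some $c'>0$. The sum over $j$ is at most $C\sum_re^{-c'H_r/2}$, which is finite because $H_r/\log r\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{conv}]
The two propositions show that the length $\sum_r\sigma_r$ is finite. Hence $x(t)$ has a limit $x^*$. The last assertion of Proposition \ref{est} gives $G(x^*)=0$.
\end{IEEEproof}

\subsection{Exclusion of Zeno behavior}

Dissipation can be enforced on top of any schedule by the following \emph{guard rule}: refresh all neurons whenever
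\begin{equation}\label{guard}
F\ne0\qquad\text{and}\qquad\sum_i\rho_iG_iF_i\le\frac12\sum_i\rho_iF_i^2.
\end{equation}
Like the rule of \cite{ZYLC}, it monitors sums over the network. It does not impose the second inequality in \eqref{two}.

\begin{theorem}\label{zeno}
Add the guard rule to any set of scheduled events that is finite on bounded time intervals. For every initial value, the guard events are separated by a positive constant, and the trajectory is dissipative.
\end{theorem}
\begin{IEEEproof}
Suppose that all neurons are refreshed at time $s$, and put $G^0=G(x(s))$. If $G^0=0$, the state stays fixed and the guard never acts again. Otherwise let $\sigma(t)=\int_s^t\|F\|$. By \eqref{lip}, both $F(t)$ and $G(x(t))$ lie within $M\sigma(t)$ of $G^0$, whatever scheduled events occur. Hence $\dot\sigma\le\|G^0\|+M\sigma$, which gives
\[
M\sigma(t)\le\big(e^{M(t-s)}-1\big)\|G^0\|.
\]
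The $\rho_i$ lie between positive constants. So \eqref{guard} is false for $0\le t-s\le\tau_*$, where $\tau_*>0$ depends only on the network and $x(0)$. Between events, \eqref{dL} gives $\dot L\le-\frac12\sum_i\rho_iF_i^2$.
\end{IEEEproof}

\subsection{Nonconvergence beyond the threshold}

\begin{theorem}\label{sharp}
For each integer $N\ge3$ there is an analytic network \eqref{net} with four neurons and the following property. Let $\theta=1-1/N$, and let $(m_r)$ be any nondecreasing sequence for which \eqref{test} fails. Then there are a nonempty open set of initial values and a causal choice of event times such that every resulting trajectory
\begin{enumerate}
\item is dissipative, never meets \eqref{guard}, and has exponent $\theta$;
\item has distinct event times at least one time unit apart, and has rounds with at most $m_r$ events for all large $r$;
\item does not converge: its limit set is an arc of equilibria.
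\end{enumerate}
\end{theorem}

We first work with coordinate steps in $\R^4$,
\begin{equation}\label{step}
\xi^{k+1}=\xi^k-\eta_kQ_{i_k}(\xi^k)e_{i_k},\qquad 0<\eta_-\le\eta_k\le1/20.
\end{equation}
We choose the index $i_k$, and the step size may then be any number in the stated range. Put
\[
X=\xi_1-\xi_3,\qquad Y=\xi_2-\xi_4,\qquad z=\xi_1+\xi_2+\xi_3+\xi_4,\qquad w=\xi_1-\xi_2+\xi_3-\xi_4.
\]
These are linear coordinates on $\R^4$. Let $B$ be the Hessian of $XY$. Its nonzero entries, up to symmetry, are $B_{12}=B_{34}=1$ and $B_{14}=B_{23}=-1$.

A \emph{forward lap at level $\varepsilon$} consists of the five legs below. In each leg one coordinate is updated repeatedly until the stopping condition first holds. The last column records the motion, as verified in Proposition \ref{lap}.
\[
\begin{array}{c|c|c|c}
\text{leg}&\text{coordinate updated}&\text{stopping condition}&\text{motion}\\\hline
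0&2&Q_1\le-3\varepsilon&\xi_2\text{ decreases}\\
1&1&Q_4\le3\varepsilon&\xi_1\text{ increases}\\
2&4&Q_3\le-3\varepsilon&\xi_4\text{ decreases}\\
3&3&Q_2\le3\varepsilon&\xi_3\text{ increases}\\
4&2&Q_1\le3\varepsilon&\xi_2\text{ decreases}
\end{array}
\]
A \emph{backward lap} is obtained by the exchanges $1\leftrightarrow2$ and $3\leftrightarrow4$. From now on, $\delta=10^{-3}$.

\begin{proposition}\label{lap}
Let $\ell>0$, $0<\mu\le\delta$ and $\varepsilon=\mu\ell$. Let $Q$ be $C^2$ and satisfy
\begin{equation}\label{hess}
|Q_{ij}-B_{ij}|\le\delta,\qquad|Q_{ii}|\le\delta\mu
\end{equation}
for all $i,j$ on $U=\{\xi:\|\xi-\xi^0\|_1\le10\ell\}$. Suppose that at $\xi^0$,
\begin{equation}\label{start}
Q_1,Q_2\in[\varepsilon,9\varepsilon],\qquad Q_1+Q_3=Q_2+Q_4=2\ell.
\end{equation}
Then a lap from $\xi^0$ stays in $U$ and ends after between $1/\mu$ and $20/(\eta_-\mu)$ steps. It updates all four coordinates, and $|Q_{i_k}(\xi^k)|\ge\varepsilon/2$ at every step. The value of $Q$ decreases throughout, by a total between $10\mu\ell^2$ and $40\mu\ell^2$. At the end, $Q_1,Q_2\in[2\varepsilon,4\varepsilon]$. A forward lap increases $w$ by at least $7\ell$, and a backward lap decreases it by at least $7\ell$.
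\end{proposition}
\begin{IEEEproof}
The exchanges preserve $B$ and the hypotheses and change the sign of $w$. So we consider a forward lap, with successive iterates joined by segments. As long as the path stays in $U$, \eqref{hess} gives three facts.
\begin{enumerate}
\item[(i)] During a leg, the partial derivative of the moving coordinate changes by at most $20\ell\delta\mu=0.02\varepsilon$.
\item[(ii)] If the motion is as in the table, the partial derivative in the stopping condition decreases at a rate in $[1-\delta,1+\delta]$ per unit of distance.
\item[(iii)] $Q_1+Q_3$ and $Q_2+Q_4$ stay within $0.02\ell$ of $2\ell$, because the corresponding rows of $B$ add to zero.
\end{enumerate}

Suppose that a leg starts with the derivative of its moving coordinate of modulus in $[\varepsilon,9\varepsilon]$, and with the sign that produces the motion in the table. This is true for leg $0$. By (i), the sign persists and each step has length between $\eta_-\varepsilon/2$ and $0.451\varepsilon$. The stopping condition is false at the start of the leg, by \eqref{start} for leg $0$ and by (iii) for the others. By (ii), the leg ends, and it overshoots its stopping level by at most $0.46\varepsilon$. The next leg therefore starts with the required sign. It follows that throughout legs $1$--$4$, the derivative of the moving coordinate has modulus in $[2.5\varepsilon,3.5\varepsilon]$.

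Leg $0$ has length at most $13\varepsilon$. At the start of each later leg, the derivative in the stopping condition is paired in (iii) with the derivative of the coordinate that has just moved. It therefore lies within $0.03\ell$ of $2\ell$. By (ii), each of legs $1$--$4$ has length in $[1.9\ell,2.1\ell]$. The distance travelled is thus at most $8.5\ell$ at every stage, and one more step is shorter than $\varepsilon/2$. So the path cannot leave $U$.

The bounds on the step lengths give the number of steps. Along the path, $dQ=-|Q_i|\,|d\xi_i|$, so $Q$ decreases by a total between $19\varepsilon\ell$ and $30\varepsilon\ell$. Every leg increases $w$ by its length. The final value of $Q_1$ is given by the overshoot bound, and that of $Q_2$ by the bound for the moving coordinate in leg $4$.
\end{IEEEproof}

We apply this to the polynomial $P=XY+z^N/N$ of \eqref{P}. Its derivatives are
\begin{equation}\label{dP}
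\nabla P=z^{N-1}(1,1,1,1)+(Y,X,-Y,-X),\qquad P_{ij}=B_{ij}+(N-1)z^{N-2}.
\end{equation}
Thus $\|\nabla P\|^2=4z^{2N-2}+2X^2+2Y^2$, and on bounded sets
\begin{equation}\label{Pexp}
|P|\le C\|\nabla P\|^{N/(N-1)}.
\end{equation}
So $P$ has exponent $\theta=1-1/N$, for which $q=(N-1)/(N-2)\in(1,2]$. Define
\[
\mathcal O=\big\{\xi:\ 0<z<z_*,\ |w|<z,\ \delta z^{N-1}<P_i<9\delta z^{N-1}\text{ for }i=1,2\big\}.
\]
This set is open and nonempty, and it shrinks to the origin as $z_*\to0$.

\begin{proposition}\label{crawl}
Let $N\ge3$, and let $(m_r)$ be nondecreasing with $\sum_rH_r^{-q}=\infty$. For all small $z_*$ there is a rule that selects $i_k$ from $\xi^0,\dots,\xi^k$ with the following properties. They hold for \eqref{step} with $Q=P$, for every $\xi^0\in\mathcal O$ and all admissible step sizes.
\begin{enumerate}
\item[(a)] At every iterate, $\|\xi^k\|_\infty\le1/200$, $0<z\le Cz_*$, $|X|+|Y|\le Cz^{N-1}$ and $|P_{i_k}|\ge z^{2N}$. Here $C$ depends only on $N$.
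\item[(b)] The steps form successive laps. For large $r$, lap $r$ has at most $m_r$ steps, $z\ge c/r$ during it, and the first $r$ laps have at least $cr^2/(H_r+\sqrt r)$ steps.
\item[(c)] The set of limit points is the segment $\Sigma=\{X=Y=z=0,\ |w|\le1/100\}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
\emph{Choice of levels.} Since $q>1$, divergence of the series forces $m_r\to\infty$. Let $A\ge20/\eta_-$ be a constant to be fixed below, and put
\[
\nu_r=A\big(1/m_r+1/\sqrt r\big).
\]
Set $\mu_1=\delta$. Let $\mu_{r+1}=\mu_r/2$ if $\mu_r/2\ge\nu_{r+1}$, and let $\mu_{r+1}=\mu_r$ otherwise. Then
\begin{equation}\label{mu}
\mu_r=\delta\ \text{ or }\ \mu_r\ge\nu_r,\qquad\text{and}\qquad\sum_{s\le r}\mu_s\le2\delta+2\sum_{s\le r}\nu_s.
\end{equation}
The first statement holds because $\nu_r$ is nonincreasing. For the second, $\mu_1$ and the terms produced by halving form a geometric series, and every other term is less than $2\nu_s$.

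Let $z_r$ be the value of $z$ at the start of lap $r$, and put $\ell_r=z_r^{N-1}$. Run lap $r$ at level $\mu_r\ell_r$. Use forward laps until one ends with $w\ge1/100$, then backward laps until one ends with $w\le-1/100$, and so on.

\emph{All laps are well defined.} For a small constant $c_0$ depending only on $N$, we show by induction that at the start of lap $r$,
\begin{equation}\label{ind}
P_1,P_2\in[\mu_r\ell_r,9\mu_r\ell_r],\qquad z_r>0,\qquad z_r^{N-2}\le c_0\mu_r.
\end{equation}
This holds for $r=1$ when $z_*$ is small. Assume it up to $r$, and let $U$ be the set in Proposition \ref{lap} for $\ell=\ell_r$. On $U$ we have $|z-z_r|\le10z_r^{N-1}$ and $|X|,|Y|\le11\ell_r$. For small $c_0$ it follows that, on $U$,
\begin{equation}\label{comp}
z>0,\qquad 0.9\le(z/z_r)^N\le1.1,\qquad \tfrac12z^N\le NP\le2z^N,
\end{equation}
and that \eqref{hess} holds, by \eqref{dP}. So Proposition \ref{lap} applies. The ratio $\mu_{r+1}\ell_{r+1}/(\mu_r\ell_r)$ lies in $[0.45,1.1]$. Hence the final values of $P_1$ and $P_2$ satisfy the first part of \eqref{ind} for $r+1$.

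Let $W_r$ be the value of $P^{-(N-2)/N}$ at the start of lap $r$. During that lap $P\asymp z_r^N$, and $P$ decreases by an amount comparable to $\mu_rz_r^{2N-2}$. Thus there are $c_1,c_2>0$, depending only on $N$, such that
\begin{equation}\label{W}
c_1\le W_sz_s^{N-2}\le c_2\quad(s\le r+1),\qquad c_1\mu_s\le W_{s+1}-W_s\le c_2\mu_s\quad(s\le r).
\end{equation}
Since $\mu_s$ is nonincreasing,
\[
\mu_{r+1}W_{r+1}\ge\mu_{r+1}W_1+c_1r\mu_{r+1}^2\ge\min\{\delta W_1,\ c_1A^2/2\},
\]
where the last step uses the two alternatives in \eqref{mu}. Fix $A$ so large, and $z_*$ so small, that this minimum is at least $c_2/c_0$. Then $z_{r+1}^{N-2}\le c_2/W_{r+1}\le c_0\mu_{r+1}$, which completes the induction.

\emph{The total advance is infinite.} For large $r$ we have $\nu_r\le\delta$, and hence $\mu_r\ge\nu_r$. Therefore $W_r\to\infty$, and $X,Y,z\to0$. By \eqref{mu} and \eqref{W}, $W_r\le C(H_r+\sqrt r)$. Since $q\le2$,
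\[
\ell_r\asymp W_r^{-q}\ge c\min\{H_r^{-q},1/r\}.
\]
The sequence $H_r^{-q}$ is nonincreasing and not summable. Cauchy condensation gives $\sum_j2^jH_{2^j}^{-q}=\infty$, so $\sum_j\min\{2^jH_{2^j}^{-q},1\}=\infty$. A second use of condensation gives $\sum_r\ell_r=\infty$. Each lap moves $w$ by between $7\ell_r$ and $10\ell_r$ in the chosen direction, and $\ell_r\to0$. The direction therefore changes infinitely often, which proves (c).

\emph{The remaining bounds.} Since $P$ decreases, \eqref{comp} gives $z\le Cz_*$. Also $|X|+|Y|\le Cz^{N-1}$ and $|w|\le1/100+Cz_*$, so $\|\xi^k\|_\infty\le1/400+Cz_*$. During lap $r$,
\[
|P_{i_k}|\ge\mu_r\ell_r/2\ge z_r^{2N-3}/(2c_0)\ge z^{2N}.
\]
This proves (a). For large $r$, the lap has at most $20/(\eta_-\nu_r)\le m_r$ steps. The bound $W_r\le Cr$ gives $z\ge c/r$. Finally, the first $r$ laps have at least $\sum_{s\le r}1/\mu_s\ge r^2/\sum_{s\le r}\mu_s$ steps, and \eqref{mu} completes (b).
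\end{IEEEproof}

It remains to realize these steps in \eqref{net}. The cost must be analytic on all of $\R^4$, and we must account for neurons that keep moving between their events.

\begin{IEEEproof}[Proof of Theorem \ref{sharp}]
\emph{The network.} Take $d_i=\lambda_i=1$ and $I=0$. Put $u_i=y_i-\frac12$ and $\xi_i=u_i^2-\frac1{64}$, so that $z=\|u\|^2-\frac1{16}$. Define
\[
f(y)=P(\xi)-\sum_{i=1}^4\Phi\Big(\frac12+\frac{u_i}{1+(8z)^{4N}}\Big).
\]
The arguments of $\Phi$ lie in $(0,1)$ for every $y\in\R^4$. This is clear when $\|u\|<1/2$, and otherwise it follows from $8z\ge3\|u\|>1$. Hence $f$ is analytic on $\R^4$.

We work in the box $V=\{u_i>0,\ |\xi_i|\le1/128\text{ for all }i\}$. There $\xi_i=\psi(x_i)$ is an analytic change of each coordinate, with $\psi'(x_i)=2u_i\rho_i$ and $\rho_i=\frac14-u_i^2\in[\frac15,\frac14]$. On $V$,
\begin{equation}\label{LP}
L=P(\xi)+z^{4N}R(\xi),\qquad G_i=-2u_i\big(P_i(\xi)+O(|z|^{4N-1})\big),
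\end{equation}
with $R$ analytic near $V$. By \eqref{Pexp} and $\|\nabla P\|\ge2|z|^{N-1}$, the energy has exponent $1-1/N$ on $V\cap\{|z|\le\bar z\}$ for a small $\bar z>0$. The segment $\Sigma$ corresponds to an arc of equilibria. On this arc $\partial G_i/\partial x_i=0$, because $z=P_i=P_{ii}=0$ there.

\emph{The events.} The point $\hat x=x+F$ is constant between events, and $x$ approaches it at rate $e^{-t}$. An event of neuron $i$ changes only $\hat x_i$. Let $0=t_0<t_1<\cdots$ be the event times, let $\hat x^k$ be the value of $\hat x$ on $[t_k,t_{k+1})$, and let $\xi^k$ be its $\xi$-coordinates. Write $\zeta_k=z(\xi^k)$.

At time $0$ all neurons are refreshed, so $\hat x^0=x(0)+G(x(0))$. At the equilibrium $x^\circ\in V$ with $\xi=0$, the Jacobian of $G$ is $-\frac{15}{1024}B$, which has norm less than $1/10$. Thus $x\mapsto x+G(x)$ is a local diffeomorphism fixing $x^\circ$. The initial values near $x^\circ$ for which $\xi^0\in\mathcal O$ form a nonempty open set.

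Select $i_k$ by Proposition \ref{crawl} with $\eta_-=1/200$, and refresh neuron $i_k$ alone at time
\[
t_{k+1}=t_k+5N\log(1/\zeta_k).
\]
We prove by induction that $(\xi^k)$ obeys \eqref{step} with $Q=P$ and that $\|F(t_k)\|\le1$. Below, $o(1)$ tends to zero with $z_*$, uniformly in $k$.

Suppose that the claim holds up to $k$. The selection rule is causal, so Proposition \ref{crawl}(a) holds at $\xi^k$. Put $i=i_k$ and $\Gamma=G_i(\hat x^k)$. By \eqref{LP},
\[
\Gamma=-2u_iP_i(\xi^k)(1+o(1)),\qquad \zeta_k^{2N}/10\le|\Gamma|=o(1).
\]
Just before $t_{k+1}$ we have $\|x-\hat x^k\|=\|F\|\le\zeta_k^{5N}$. Therefore
\begin{equation}\label{Fnew}
F(t_{k+1})=\Gamma e_i+O(\zeta_k^{5N}),\qquad \hat x^{k+1}=\hat x^k+(1+o(1))\Gamma e_i.
\end{equation}
By the mean value theorem, $\xi^{k+1}=\xi^k-\eta_kP_i(\xi^k)e_i$ with $\eta_k=2u_i\psi'(\tilde x)(1+o(1))$ for an intermediate value $\tilde x$. On $V$, the product $2u_i\psi'(\tilde x)$ lies in $[1/160,3/128]$. Hence $\eta_k\in[1/200,1/20]$ for small $z_*$, and the induction is complete.

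\emph{Dissipation.} For $t=t_{k+1}+s<t_{k+2}$ with $s\ge0$, formula \eqref{Fnew} gives
\[
F(t)=e^{-s}\big(\Gamma e_i+O(\zeta_k^{5N})\big),\qquad x(t)=\hat x^k+(1-e^{-s})\Gamma e_i+O(\zeta_k^{5N}).
\]
These points are within $o(1)$ of the arc, so $\partial G_i/\partial x_i=o(1)$ there and $G_i(x(t))=(1+o(1))\Gamma$. Also $\zeta_k^{5N}=o(\Gamma^2)$. Consequently,
\[
\sum_j\rho_jG_jF_j=(1+o(1))e^{-s}\rho_i\Gamma^2,\qquad\sum_j\rho_jF_j^2=(1+o(1))e^{-2s}\rho_i\Gamma^2.
\]
On $[0,t_1)$ we have $F=e^{-t}G(x(0))$ and $\|G(x(t))-G(x(0))\|\le\|G(x(0))\|/10$. This gives $\sum_j\rho_jG_jF_j\ge\frac78\sum_j\rho_jF_j^2$. So \eqref{guard} never holds, and $\dot L\le-\|F\|^2/10$.

The trajectory stays in $V\cap\{|z|\le\bar z\}$, which completes the first assertion. For the second, note that $t_{k+1}-t_k\ge1$ and let the rounds consist of the events of successive laps. For the third, \eqref{Fnew} and Proposition \ref{crawl} give $F(t)\to0$. Hence $x(t)$ and $\hat x^k$ have the same limit set, namely the arc corresponding to $\Sigma$.
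\end{IEEEproof}

We can now state the threshold for the whole analytic class. Say that a trajectory has \emph{timeout $t^a$} if, for all large $t$, every neuron has an event in $[t,t+t^a)$.

\begin{theorem}\label{main}
\begin{enumerate}
\item Let $(m_r)$ be nondecreasing. All dissipative trajectories with rounds bounded by $(m_r)$, of all analytic networks \eqref{net}, converge if and only if
\[
\lim_{r\to\infty}\frac{\log m_r}{\log r}=0.
\]
This remains true if the size of a round is measured only by its number of events.
\item A dissipative trajectory with exponent $\theta$ and timeout $t^a$ converges if $0\le a<1-\theta$. If $\theta=1-1/N$ with an integer $N\ge3$, then for each $a>1-\theta$ some such trajectory does not converge.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) If the limit is zero, then (C3) holds for every $\theta\in(1/2,1)$. Lemma \ref{loj} and Theorem \ref{conv} give convergence.

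Otherwise there is $\varepsilon>0$ with $m_r\ge r^\varepsilon$ for infinitely many $r$. For such an $r$, put $r'=\lfloor r^{1+\varepsilon}\rfloor$. Monotonicity gives $H_{r'}\le2r$, so
\[
\sum_{s\le r'}H_s^{-q}\ge r'(2r)^{-q}.
\]
Choose $N$ with $q=(N-1)/(N-2)<1+\varepsilon$. The right side is then unbounded, and Theorem \ref{sharp} applies.

2) Let $a<1-\theta$. After increasing $\theta$ slightly, we may assume that $\theta>1/2$. Take $\tau_1$ large and $\tau_{r+1}=\tau_r+\tau_r^a$. Concavity gives $\tau_{r+1}^{1-a}-\tau_r^{1-a}\le1$, so $\tau_r=O(r^{1/(1-a)})$. The durations of these rounds satisfy (C3).

For the converse, take $m_r=r^{1/(N-1)}$. Then $H_r\asymp r^{1/q}$ and \eqref{test} fails. Consider the trajectory constructed for Theorem \ref{sharp}. By Proposition \ref{crawl}(b), round $r$ lasts $O(r^{1/(N-1)}\log r)$, and $\tau_r\ge cr^{N/(N-1)}$. So after time $t$, every neuron is refreshed within time $O(t^{1/N}\log t)$.
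\end{IEEEproof}

\begin{remark}
By Theorems \ref{zeno} and \ref{main}, the guard rule together with any timeout of size $t^{o(1)}$ makes every analytic network converge from every initial value. No fixed positive power of $t$ has this property. There is no conflict with \cite{ZYLC}, because the trajectories of Theorem \ref{sharp} violate the second inequality in \eqref{two}.
\end{remark}

\section{Discrete-time updating}\label{sec4}

Let $\Psi:\R^n\to\R$ be analytic, and divide its variables into blocks. Coordinate gradient descent is the iteration
\begin{equation}\label{cd}
\xi^{k+1}=\xi^k-\eta\nabla_{i_k}\Psi(\xi^k),
\end{equation}
where $\nabla_i\Psi$ is the gradient with the entries outside block $i$ set to zero. Call a run \emph{regular} if it stays in a compact convex set $K$ on which $\nabla\Psi$ is $M$-Lipschitz, and $0<\eta<2/M$. It has exponent $\theta$ if $\Psi$ has exponent $\theta$ on $K$. It has rounds bounded by $(m_r)$ if $(i_k)$ splits into consecutive strings, each containing every block, and the $r$th string has length at most $m_r$ for all large $r$.

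\begin{theorem}\label{disc}
A regular run with exponent $\theta$ and rounds bounded by $(m_r)$ has finite length and converges to a critical point under any of (C1)--(C3). Conversely, let $(m_r)$ be nondecreasing and $0<\eta\le1/20$.
\begin{enumerate}
\item If $N\ge3$ is an integer and \eqref{test} fails for $\theta=1-1/N$, then the polynomial \eqref{P} has a nonconvergent regular run with rounds bounded by $(m_r)$.
\item If $H_r/\log r\not\to\infty$, then some quadratic form in four variables has such a run. This run has exponent $1/2$.
\end{enumerate}
In particular, for nondecreasing $(m_r)$, all regular runs with rounds bounded by $(m_r)$ converge, for all analytic $\Psi$, if and only if $m_r=r^{o(1)}$.
\end{theorem}
\begin{IEEEproof}
Each step decreases $\Psi$ by at least $(1/\eta-M/2)\|\xi^{k+1}-\xi^k\|^2$. Let $\sigma_r$ be the distance travelled in round $r$, and let $E_r$ be the value of $\Psi$ at its end minus the limiting value. Cauchy--Schwarz gives the first inequality in \eqref{key}. Every block is updated during the round, so $\|\nabla_i\Psi\|\le(1/\eta+M)\sigma_r$ at its end, for every $i$. This gives the second inequality. Proposition \ref{seq} yields finite length, and the same gradient bound shows that the limit is critical.

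Assertion 1) follows from Proposition \ref{crawl} with $\eta_-=\eta$. The run is regular because $\|\nabla^2P\|\le3$ on $\{\|\xi\|_\infty\le1/200\}$.

For assertion 2), there is $h>0$ with $H_r\le h\log r$ for infinitely many $r$. In particular, $m_r\to\infty$. Put $A=20/\eta$, choose $0<\beta\le\delta/2$ with $200A\beta h<1$, and let
\[
Q=XY+\frac\beta2\big(z^2-X^2-Y^2\big).
\]
Its Hessian has zero diagonal and differs from $B$ by at most $2\beta$ in each entry. So \eqref{hess} holds for every $\mu$. Moreover,
\[
Q_1=\beta z+Y-\beta X,\qquad Q_2=\beta z+X-\beta Y,\qquad Q_1+Q_3=Q_2+Q_4=2\beta z.
\]
Run laps as in Proposition \ref{crawl}, now with $\nu_r=A/m_r$ and $\ell_r=\beta z_r$, from a point with $z>0$ that satisfies \eqref{start} for $\mu=\delta$. A lap changes $\ell_r$ by at most $10\beta\ell_r$, so \eqref{start} holds again at the start of the next lap. By \eqref{mu}, lap $r$ has at most $m_r$ steps for large $r$.

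At the start of lap $r$ we have $|X|,|Y|\le2\ell_r$, and hence $\ell_r^2/(4\beta)\le Q\le\ell_r^2/\beta$. The lap multiplies $Q$ by at least $1-160\beta\mu_r\ge e^{-200\beta\mu_r}$. With \eqref{mu}, this gives $\ell_r\ge ce^{-200A\beta H_r}$. For infinitely many $r$ we obtain
\[
\sum_{s\le r}\ell_s\ge cr^{1-200A\beta h},
\]
so $\sum_r\ell_r=\infty$. Thus $w$ crosses $[-1/100,1/100]$ infinitely often. Since $Q$ decreases, $X$, $Y$ and $z$ stay bounded, and so does $w$. The run is regular because $\|\nabla^2Q\|\le3$, and every quadratic form has exponent $1/2$.

The last statement follows as in Theorem \ref{main}.
\end{IEEEproof}

\begin{remark}
Coercivity does not improve the threshold for $N\ge3$. The substitution $\xi_i=u_i^2-1/64$ turns $P$ into a coercive polynomial in $u$. On the box $V$, a step \eqref{cd} in $u$ is a step \eqref{step} in $\xi$ with $\eta_k=2\eta u_i^k(u_i^k+u_i^{k+1})\in[\eta/32,3\eta/32]$, where $i=i_k$. Proposition \ref{crawl} therefore applies to it.
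\end{remark}

\section{Examples}\label{sec5}

\noindent{\bf Example 1} (a logarithmic boundary). Let $\theta=2/3$, so that $q=2$, and let $(m_r)$ be nondecreasing with $m_r=r^{1/2}(\log r)^{-\beta}$ for large $r$. Then $H_r\asymp r^{1/2}(\log r)^\beta$. Convergence is guaranteed exactly when $\beta>1/2$. For $\beta\le1/2$, coordinate descent can fail on the cubic
\[
(\xi_1-\xi_3)(\xi_2-\xi_4)+\tfrac13(\xi_1+\xi_2+\xi_3+\xi_4)^3.
\]
All of these sequences satisfy the quasi-cyclic condition $\sum_r1/m_r=\infty$.

\medskip
\noindent{\bf Example 2} (a fixed order near global minimizers). The laps above are chosen by feedback and approach saddle points. Neither feature is needed to show that $m_r=r^{o(1)}$ is necessary for \eqref{cd}.

Let $(m_r)$ be nondecreasing with $m_r\ge r^\varepsilon$ for infinitely many $r$. Choose an even $N\ge4$ with $2/(N-2)<\varepsilon$, and put
\[
\Psi(s,u,v)=\frac1N\Big[u^N\big(1+(s-1)^2\big)+v^N\big(1+(s+1)^2\big)\Big]\ge0.
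\]
We give one update order for which \eqref{cd} fails to converge from every point of $\Omega=(-1,1)\times(0,1)^2$, for every $0<\eta\le1/10$.

An update of $u$ multiplies it by $1-\eta\chi u^{N-2}$ with $\chi\in[1,5]$. It therefore increases $u^{-(N-2)}$ by an amount between two positive constants. After $k\ge1$ updates of $u$ we have $u\asymp k^{-1/(N-2)}$, and likewise for $v$. An update of $s$ has the form
\[
s^+=(1-\alpha)s+\alpha\bar s,\qquad\alpha=\frac{2\eta}N(u^N+v^N)<1,\qquad\bar s=\frac{u^N-v^N}{u^N+v^N}.
\]
So $\Omega$ is invariant.

Choose integers $R_j$ recursively so that $m_{R_j}\ge R_j^\varepsilon\ge3$ and, for $j\ge2$, $R_j$ exceeds the number of updates made up to the end of round $3R_{j-1}$. Put $M_j=\lfloor R_j^\varepsilon/3\rfloor$. For odd $j$, each round $r\in(R_j,3R_j]$ updates $u$ once and updates $v$ and $s$ exactly $M_j$ times each. For even $j$, exchange $u$ and $v$. All other rounds update each variable once. These rounds are bounded by $(m_r)$.

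Let $j$ be odd, and consider the rounds in $(2R_j,3R_j]$. There $u$ has been updated between $R_j$ and $4R_j$ times, and $v$ at least $M_jR_j$ times. Hence $v/u\to0$ and $\bar s\to1$, uniformly over these rounds, as $j\to\infty$. The sum of the weights $\alpha$ over these rounds is at least $cM_jR_j^{-2/(N-2)}$, which tends to infinity. So the value of $s$ at the end of round $3R_j$ tends to $1$ along odd $j$. By symmetry it tends to $-1$ along even $j$. Meanwhile $\Psi$ tends to its global minimum $0$.

\medskip
\noindent{\bf Example 3} (random outages). Suppose that the round bounds $m_r\ge1$ are random, with $\sup_r\mathbb E\,m_r<\infty$. They may depend on one another and on the state. Almost surely, $\sum_rm_rr^{-b}<\infty$ for every rational $b>1$, and then $m_1+\dots+m_r=O(r^b)$. Thus (C3) holds for every $\theta\in(1/2,1)$. Dissipative trajectories of \eqref{net} and regular runs of \eqref{cd} with such rounds converge almost surely, for every analytic cost.

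\section{Conclusion}\label{sec6}

For dissipative event-triggered analytic networks, and for regular runs of coordinate gradient descent, a nondecreasing bound $m_r$ on the rounds guarantees convergence exactly when it is subpolynomial. At the exponents $\theta=1-1/N$ with $N\ge3$, the series test \eqref{test} is necessary and sufficient, and the critical timeout is $t^{1-\theta}$. For coordinate descent at exponent $1/2$, the exact condition is $H_r/\log r\to\infty$. At other exponents above $1/2$ we have proved that \eqref{test} is sufficient, but not that it is necessary. We also leave open the exact threshold, at a given exponent, for trajectories that approach local minimizers.

\end{document}
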